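# DecoderAtlas: Finite Unions of Manifolds and an Entropy Formula for Tame Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware exploration of latent spaces discards the singular values of the decoder Jacobian below a threshold $\kappa$ and treats the remaining directions as a local manifold. It is not evident that these local pieces fit together, or that their dimension says anything about the generated data. We answer both questions for **tame** decoders on a latent cube. These are continuous maps definable in an o-minimal structure, and they include ReLU, recurrent and attention networks of fixed size.

First, every such decoder is within $C\kappa$ of one that maps into a **finite union of manifolds** and whose local dimension never exceeds the thresholded rank. The Jacobian of the new decoder is within $C\kappa$ of the truncated SVD in $L^1$. Both rates are optimal. Second, under the uniform prior, an **entropy formula** shows that the thresholded rank, integrated over logarithmic scales, equals the information carried by the output at resolution $\kappa$, up to an additive constant. All constants depend on the architecture, but not on the weights or on $\kappa$. No spectral gap is assumed.

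## 1 Introduction

A generative decoder maps a space that is too large to enumerate. Such a map is rarely of uniform quality, since at a typical latent point many directions barely change the output. PepCompass (Możejko et al., 2025) builds on this observation. At each latent point $z$ it keeps the $k_z^\kappa$ singular directions of the Jacobian that exceed a threshold, and searches for peptides in the chart they span. The collection of these charts is called a union of $\kappa$-stable manifolds. It is proposed as a decoder-derived form of the union of manifolds hypothesis (Brown et al., 2023).

That construction gives one chart for each latent point and leaves two questions open.

1. **Do the charts fit together?** A truncated Jacobian is generally not the Jacobian of any map, and it jumps whenever a singular value crosses the threshold. For a smooth decoder, such crossings are unavoidable as soon as the dimension varies.
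2. **Does the dimension belong to the data?** Two decoders can generate the same distribution with different Jacobians.

Continuous differentiability does not suffice for the first question. Whitney's (1935) example rules out a positive answer (Section 3.3). Even a $C^1$ map of rank at most three everywhere can be far from all smooth maps of that rank (Goldstein & Hajłasz, 2018).

We show that both questions have positive answers once the architecture is fixed. **Theorem 2.1** is a nonlinear counterpart of the Eckart–Young theorem. It integrates the truncated Jacobians, up to an error of order $\kappa$, into one decoder whose image lies in boundedly many manifolds. The proof uses a **Slab Collapse** that flattens the output along graphs adapted to the decoder. **Theorem 2.2** identifies $k_z^\kappa$, averaged over logarithmic scales, with the scaling exponent of the generated distribution at finite resolution.

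The closest earlier results bound covering numbers of near-critical values, approximate maps of rank one in the uniform norm, or describe mutual information asymptotically. Appendix A discusses them.

## 2 Methods

### 2.1 Background

A *decoder* is a continuous map $f:Q\to\mathbb R^N$, where $Q=[0,1]^d$. Let $Q_f$ be the set of points near which $f$ is $C^1$ relative to $Q$. For $z\in Q_f$, write $Df(z)=\sum_i\sigma_i u_iv_i^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, and put $\sigma_i=0$ for $i>\min(d,N)$. The *$\kappa$-stable dimension* and the *truncated Jacobian* are
$$k_z^\kappa=\#\{i:\sigma_i(z)>\kappa\},\qquad J^\kappa(z)=\sum_{\sigma_i>\kappa}\sigma_iu_iv_i^\top .$$
Thresholding $\sigma_i^2$, as in the SVD construction of PepCompass, amounts to replacing $\kappa$ by $\sqrt\kappa$. Matrix norms are operator norms. The *pullback distance* $d_f(a,b)$ is the infimum of the length of $f\circ\gamma$ over paths $\gamma$ in $Q$ from $a$ to $b$.

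**Tame decoders.** Fix an o-minimal expansion of the real field (van den Dries, 1998). A set or map is *tame* if it is definable in this structure, with real parameters allowed. A family $\mathcal F=\{f_\theta\}$ of decoders is tame if $(\theta,z)\mapsto f_\theta(z)$ is tame. For tame $f$, the set $Q\setminus Q_f$ is null.

By Wilkie (1996), any fixed finite network built from arithmetic operations, maxima, roots, exponentials and logarithms gives a tame family, with the weights as $\theta$. No bound on the weights is needed.

A semialgebraic set has *complexity* at most $\beta\ge2$ if it is described by at most $\beta$ polynomials of degree at most $\beta$. The complexity of a map is that of its graph.

### 2.2 A Finite Union of Manifolds

**Theorem 2.1.** *For every tame family $\mathcal F$ of decoders there is a constant $C$ with the following property. For every $f\in\mathcal F$ and $\kappa>0$ there are*

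- *a partition of $\mathbb R^N$ into at most $C$ connected tame $C^1$ manifolds, and*
- *a tame map $\Phi:\mathbb R^N\to\mathbb R^N$, with a Lipschitz constant depending only on $N$,*

*such that $g=\Phi\circ f$ satisfies the following.*

*(a) **Dimension.** Every $z\in Q_f$ has a neighbourhood that $g$ maps into the union of the manifolds of dimension at most $k_z^\kappa$.*

*(b) **Values.** $\sup_Q|g-f|\le C\kappa$.*

*(c) **Jacobians.** $\int_Q\|Dg-J^\kappa\|\,dz\le C\kappa$.*

*(d) **Distances.** For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\mathcal F$ and $\varepsilon$, such that*
$$d_g\le(1+\varepsilon)d_f+C_\varepsilon\kappa,\qquad d_f\le(1+\varepsilon)d_g+C_\varepsilon\kappa .$$

*If $f$ is semialgebraic of complexity at most $\beta$, then $g$ is semialgebraic and one can take $C=\beta^{c(d,N)}$.*

The proof is in Appendix C. Intuitively, one additional output layer turns the numerical rank into an exact bound on the dimension, at all points at once. The number of manifolds stays bounded as $\kappa\to0$.

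### 2.3 Slab Collapse

The outputs of the points with $k_z^\kappa\le j$ lie within $C\kappa$ of a tame set of dimension at most $j$ (Lemma C.1). The task is to flatten a neighbourhood of that set continuously. Nearest-point projection can be discontinuous. Projection onto a grid of mesh comparable to $\kappa$ produces unboundedly many faces and destroys tangent directions.

We instead cover the set by boundedly many Lipschitz graphs, thicken them into slabs, and collapse the slabs. Algorithm 1 treats the graphs that share one direction.

> **Algorithm 1: SlabCollapse**
>
> **Require:** $\delta>0$ and a set $S\subset\mathbb R^{n-1}\times\mathbb R$ covered by $L$-Lipschitz graphs $t=w_1(x),\dots,t=w_M(x)$.
>
> 1. Recursively collapse the $\delta$-neighbourhood of the projection of $S$ to $\mathbb R^{n-1}$. Call the map $\Phi'$ and its displacement bound $\delta'$.
> 2. Set $h=2\delta+2L(\delta+\delta')$.
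> 3. Let $a_1(x)\le\dots\le a_M(x)$ be the sorted values $w_\alpha(x)-h/2$.
> 4. Set $b_1=a_1$ and $b_m=\max(a_m,b_{m-1}+h)$.
> 5. Set $V(x,t)=\big(x,\;t-\sum_m\min\{h,(t-b_m(x))_+\}\big)$.
>
> **Return** the map $(x,t)\mapsto V(\Phi'(x),t)$.

The complexity of this map does not grow as $\delta\to0$. Consequently $g-f$ oscillates only boundedly often, which turns the bound on values into a bound on Jacobians.

### 2.4 The Entropy Formula

Let $Z$ be uniform on $Q$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^N$. Define
$$m_z(\kappa)=\mathbb P\big(\|f(Z)-f(z)\|_\infty\le\kappa\big),\qquad 
R_z(\kappa)=\int_\kappa^\infty k_z^t\,\frac{dt}{t}=\sum_i\log_+\frac{\sigma_i(z)}{\kappa}.$$
The first quantity depends only on the generated distribution and the output $f(z)$. The second depends only on one Jacobian.

A *smooth network with $n$ gates* computes functions $y_1,\dots,y_n$ on $\mathbb R^d$, and $N$ of them are its outputs. Each gate is formed from the inputs and earlier gates by an affine combination, a product of two terms, an exponential, or the reciprocal of a term that vanishes nowhere. Sigmoid, tanh, softmax, GRU and LSTM layers have this form.

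**Theorem 2.2.** *For every tame family $\mathcal F$ of decoders there is a constant $A$ such that, for all $f\in\mathcal F$ and $\kappa>0$,*
$$\mathbb E\,\big|\log m_Z(\kappa)+R_Z(\kappa)\big|\le A, \tag{1}$$
$$\big|\,I\big(Z;f(Z)+\kappa\xi\big)-\mathbb E R_Z(\kappa)\big|\le A. \tag{2}$$
*For smooth networks with $n$ gates one can take $A=c\,d\,(n+d)^2$, with $c$ absolute. For piecewise affine decoders with $M$ pieces, (2) holds with $A=\log M+2d$.*

Here $I$ is mutual information in nats. The proof is in Appendix D. Intuitively, each retained direction supplies about $\sigma_i/\kappa$ distinguishable outputs, and each discarded direction supplies about one. This is familiar for linear maps. The theorem shows that it remains true however strongly the fibres of a tame decoder curve.

## 3 Results

### 3.1 Tangent spaces and smooth decoders

**Corollary 3.1.** *In Theorem 2.1, let $t\ge1$. For all $z$ outside a set of volume at most $C/t$, the map $g$ sends a neighbourhood of $z$ into one manifold $M$ of the partition, and*
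$$k_z^{t\kappa}\le\dim M\le k_z^\kappa,\qquad 
\operatorname{dist}\big(u_i(z),T_{g(z)}M\big)\le\frac{t\kappa}{\sigma_i(z)}\quad(i\le k_z^\kappa).$$
*If $f$ is $\Lambda$-Lipschitz, then $\|Dg-J^\kappa\|_{L^p}\le C'\kappa^{1/p}\Lambda^{1-1/p}$ for $1\le p<\infty$, where $C'$ depends only on $\mathcal F$.*

*Proof.* The preimages of the manifolds are tame, so their boundaries are null. By (c) and Markov's inequality, $\|Dg-J^\kappa\|\le t\kappa$ outside volume $C/t$. At such points $\sigma_i(Dg)>0$ whenever $\sigma_i>t\kappa$, and $|u_i-Dg\,v_i/\sigma_i|\le t\kappa/\sigma_i$. The last claim follows from (c) and the bound $\|Dg-J^\kappa\|\le(\operatorname{Lip}\Phi+1)\Lambda$. ∎

**Corollary 3.2.** *Let $f\in C^\infty(Q,\mathbb R^N)$, not necessarily tame, and let $\eta>0$. For $0<\kappa<1/3$ there are a Lipschitz decoder $g$ and a partition into at most $C$ manifolds satisfying (a)–(c), with $C\le C_{f,\eta}\kappa^{-\eta}$. If $f$ is analytic near $Q$, one can take $C\le C_f(\log(1/\kappa))^{c(d,N)}$.*

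*Proof.* There is a polynomial map $p$ with $\sup|f-p|\le\kappa$ and $\sup\|Df-Dp\|\le\kappa$. By the Jackson and Bernstein approximation theorems, its degree can be taken $O(\kappa^{-s})$ for every $s>0$, and $O(\log(1/\kappa))$ in the analytic case.

Apply Theorem 2.1 to $p$ with threshold $2\kappa$. The $2\kappa$-stable dimension of $p$ is at most the $\kappa$-stable dimension of $f$, and the two truncated Jacobians differ by at most $4\kappa$. ∎

### 3.2 The dimension belongs to the data

For $0<r<s$, define the logarithmic average and the two-scale intrinsic dimension by
$$\bar k_z=\frac{1}{\log(s/r)}\int_r^s k_z^t\,\frac{dt}{t},\qquad 
\operatorname{LID}_z=\frac{\log\big(m_z(s)/m_z(r)\big)}{\log(s/r)} .$$

**Corollary 3.3.** *Under the assumptions of Theorem 2.2,*
$$\mathbb E\,|\operatorname{LID}_Z-\bar k_Z|\le\frac{2A}{\log(s/r)}.$$
*Suppose a second tame decoder $f'$, with constant $A'$ and any latent dimension, generates the same distribution from its uniform prior. Then every coupling with $f(Z)=f'(Z')$ satisfies*
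$$\mathbb E\,|\bar k_Z-\bar k'_{Z'}|\le\frac{2(A+A')}{\log(s/r)}.$$

*Proof.* Subtract the expressions in (1) at the scales $r$ and $s$. Under the coupling, both decoders have the same value of LID. ∎

### 3.3 Sharpness

**The rates are optimal.** For $\kappa\le1/8$, let
$$f(x,y)=h(x)\,(1,y),\qquad h(x)=\min\{\kappa,(x-\tfrac12)_+\}.$$
These maps form a tame family of 2-Lipschitz decoders. Outside the strip $T=\{\frac12\le x\le\frac12+\kappa\}$ we have $k_z^\kappa=0$. Any Lipschitz $g$ satisfying (a) is therefore constant on each side of $T$. On the right side this gives $\sup|g-f|\ge\kappa/2$.

Let $c$ be the change of the second coordinate of $g$ across $T$. Integrating in $x$ gives
$$\int_T\|Dg-Df\|\ge\int_0^1|c-\kappa y|\,dy\ge\kappa/4 .$$
Since $\|Df-J^\kappa\|\le\kappa$ and $T$ has area $\kappa$, Hölder's inequality yields
$$\|Dg-J^\kappa\|_{L^p}\ge\kappa^{1/p}/8\qquad(1\le p\le\infty).$$
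So the exponents in (b), (c) and the $L^p$ bound are optimal, and (c) has no $L^\infty$ version in this generality.

**The architecture must enter the constants.** Whitney (1935) constructed a $C^1$ function on a square that is nonconstant on an arc of critical points. Property (a) forces $g$ to be constant on this arc, so the error stays bounded below as $\kappa\to0$. The same obstruction applies to polynomials within $\kappa$ of this function in $C^1$. Hence a common Lipschitz bound cannot replace a fixed architecture.

For (2), take $\kappa=1$ and a zigzag $f:[0,1]\to[0,1]$ with $M$ pieces of slope $\pm M$. Then $\mathbb ER_Z=\log M$, while the mutual information is at most $\frac12\log\frac54$. The term $\log M$ is therefore necessary.

## Conclusions

For tame decoders, the $\kappa$-stable charts approximate a finite union of manifolds. Their dimension, averaged over a wide range of scales, is a property of the generated distribution. Neither statement requires a spectral gap or a bound on the weights.

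The constants are worst-case bounds. They are too large to certify a particular trained peptide model, and Slab Collapse is an existence proof that we do not propose as a practical algorithm. We leave open whether a bound on second derivatives permits uniform approximation of the truncated Jacobians.

## Impact Statement

This work is theoretical. It uses no data and proposes no biological sequences.

## A Related work

**Quantitative Sard theory.** Yomdin and Comte (2004) bound covering numbers of near-critical values in terms of singular values. Kurdyka, Orro and Simon (2000) study the thinness of such sets, and Lemma C.1 belongs to this circle of ideas. Those results describe sets of values. They do not produce a low-rank map with a prescribed Jacobian.

**Width and low-rank approximation.** Small volume implies small Urysohn width (Guth, 2015; Papasoglu, 2019). For a constant dimension bound, closeness of values can be approached by combining Yomdin's estimates with Federer–Fleming projections. For rank one, David and Schul (2021) prove approximate factorization through trees, and Goldstein and Hajłasz (2022) prove smooth approximation. Theorem 2.1 combines a varying dimension bound with a bounded number of manifolds and an optimal estimate on derivatives.

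**Lipschitz geometry.** Lemma C.2 is essentially the decomposition of Kurdyka (1992) and Kurdyka and Orro (1997). We include their argument to track its complexity. Making Lipschitz strips disjoint before collapsing them is an idea from the work of Alberti, Csörnyei and Preiss (2005) on null sets.

**Information and intrinsic dimension.** Log-determinant formulas for mutual information are classical in asymptotic regimes (Clarke & Barron, 1990; Brunel & Nadal, 1998). Huang and Zhang (2018) give regularized approximations. Theorem 2.2 is a two-sided bound at every noise level, uniform over a tame family, that allows degenerate Jacobians. Generative models are used to estimate intrinsic dimension by Horvat and Pfister (2022) and Kamkari et al. (2024). Novelli et al. (2026) study singular foliations defined by network Jacobians.

## B Tame preliminaries

We use the following facts (van den Dries, 1998).

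- First-order definitions preserve tameness.
- A tame surjection has a tame section.
- Any finitely many tame sets admit a compatible decomposition into $C^1$ cells.
- A tame map on an open set is $C^2$ outside a set of smaller dimension.
- Tame maps do not raise dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty tame $S$.
- The sets in a tame family have uniformly boundedly many connected components.

**Uniformity.** Definitions, sections and cell decompositions can be made with parameters. Each object below therefore ranges over one tame family as its input does. The constant $C$ and the phrase "boundedly many" refer to bounds uniform over that family. The numbers $\kappa$ and $\delta$ are included among the parameters.

For semialgebraic inputs in a fixed number of variables, each of these operations increases the number and complexity of the sets at most polynomially. This follows from cylindrical decomposition (Basu, Pollack & Roy, 2006, Chapter 11). We nest the operations to a depth depending only on $d$ and $N$. Thus the arguments below also give the bound $\beta^{c(d,N)}$.

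**Lemma B.1.** *Let $u$ be a tame map on a subset of an axis-parallel cube of side $\ell$ in $\mathbb R^m$, with $|u|\le a$. Then $\int\|Du\|\le Ca\ell^{m-1}$, where the integral is over the open set on which $u$ is $C^1$.*

*Proof.* On a line parallel to an axis, a coordinate of $u$ takes each value at boundedly many isolated points. By the one-dimensional area formula, the integral of the absolute value of its derivative is at most $Ca$. Integrate over lines and sum over axes and coordinates. ∎

**Lemma B.2.** *Let $S\subset\mathbb R^n$ be tame of dimension $m$, and fix $\varepsilon>0$. Apart from a set of smaller dimension, $S$ is a union of boundedly many $C^1$ graphs over open subsets of coordinate $m$-planes. The derivative of each graph map is bounded in terms of $n$ and is within $\varepsilon$ of a constant matrix.*

*Proof.* Split the smooth $m$-dimensional part of $S$ according to the largest Plücker coordinate of its tangent plane. Relative to the corresponding coordinate plane, the slopes are bounded by Cramer's rule. Split further according to a finite partition of the possible slopes.

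Take a cell decomposition of each piece, with the chosen $m$ coordinates first. Every $m$-dimensional cell in the piece projects to these coordinates with full rank, so it is a graph over an open cell. ∎

## C Proof of Theorem 2.1

Write $B(S,\delta)$ for the open $\delta$-neighbourhood of $S$.

### C.1 Outputs of low stable dimension

**Lemma C.1.** *Let $E_j=\{z\in Q_f:k_z^\kappa\le j\}$. There is a tame set $S_j$ of dimension at most $j$ with $f(E_j)\subset B(S_j,C\kappa)$.*

*Proof.* We may assume $j<N$. Let $K$ be the closure of $f(E_j)$, which is compact. Let $\pi$ be a projection onto $j+1$ coordinates.

Choose a tame map $\zeta:\pi f(E_j)\to E_j$ with $\pi\circ f\circ\zeta=\mathrm{id}$. At interior points where $\zeta$ is $C^1$, we have $\pi\,Df\,D\zeta=\mathrm{Id}$. Hence
$$1\le\sigma_{j+1}(Df)\,\|D\zeta\|\le\kappa\|D\zeta\| .$$
Suppose $\pi(K)$ contains an axis-parallel cube of side $\ell$. Since $\pi(K)$ is the closure of the domain of $\zeta$, the inequality holds almost everywhere on that cube. Lemma B.1 gives $\ell^{j+1}/\kappa\le C\ell^j$, so
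$$\ell\le C\kappa. \tag{3}$$

Now let $K'\subset K$ be compact and tame, of dimension $m>j$. Decompose it by Lemma B.2, and consider one graph, with base $U$. By (3), $U$ contains no axis-parallel cube of side greater than $C\kappa$. Every point of $U$ is therefore joined to a nearest point of $\partial U$ by a segment of length at most $C\kappa$. The lift of this segment has length at most $C\kappa$ and converges to a point of the frontier of the graph.

Let $K''\subset K'$ be the closure of the union of these frontiers and the lower-dimensional remainder. Then $\dim K''<m$ and $K'\subset B(K'',C\kappa)$. Starting from $K$ and repeating at most $N$ times gives $S_j$. ∎

### C.2 Covering by Lipschitz graphs

Call a set *$\varepsilon$-convex* if any two of its points $x,y$ are joined within it by a Lipschitz path $\gamma$ on $[0,1]$ with $|\gamma'-(y-x)|\le\varepsilon|y-x|$ almost everywhere. A *graph in direction $e$* is the graph of a real function defined on all of $e^\perp$.

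**Lemma C.2.** *Let $S\subset\mathbb R^n$ be tame with $\dim S<n$, and fix $0<\varepsilon<1$. There are boundedly many open, tame, $\varepsilon$-convex subsets of $\mathbb R^n\setminus S$ with dense union. Their boundaries, and hence $S$, lie in boundedly many tame $L(n)$-Lipschitz graphs. The directions of these graphs belong to a finite set depending only on $n$ and $\varepsilon$.*

*Proof.* The case $n=1$ is immediate. Put $\varepsilon'=c\varepsilon$, with $c=c(n)$ small. Call a $C^1$ hypersurface *flat* if its unit normals, up to sign, stay within $\varepsilon'$ of one vector from a fixed finite net of the sphere.

*Step 1.* We first find boundedly many connected open sets that avoid $S$, have dense union, and each have boundary in the closures of at most $2n$ flat hypersurfaces.

Use induction on the dimension, with $\varepsilon'$ fixed. Take a cell decomposition compatible with $S$. Refine its base so that every graph over an open base cell is flat. Apply the induction hypothesis to the complement of the open base cells. The bands between consecutive graphs over the resulting sets have the required property. Each is bounded by at most two graphs and $2(n-1)$ flat cylinders.

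*Step 2.* Fix one such set $O$. A volume estimate on the sphere gives $\alpha=\alpha(n)>0$ and a unit vector $e$ with $|e\cdot\nu|\ge2\alpha$ for each of the at most $2n$ associated net vectors $\nu$. Finitely many choices of $e$ suffice for all tuples of net vectors. We may assume $\varepsilon'\le\alpha$.

Use coordinates $(x,t)$ with $e$ vertical. Take a cell decomposition compatible with $O$, $\partial O$ and the flat hypersurfaces. Over each open base cell, $O$ is a union of bands $u<t<v$ whose finite bounding graphs lie in $\partial O$. By dimension, each such graph lies in one of the flat hypersurfaces. Its gradient is therefore at most $1/\alpha$ in norm and within $C(n)\varepsilon'$ of a constant.

Apply the lemma in dimension $n-1$, with $\varepsilon'$, to the complement of the open base cells. Restrict the bands to the resulting sets $O'$. On $O'$ each bounding function $u$ is $(2/\alpha)$-Lipschitz. It has the tame Lipschitz extension
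$$x\mapsto\inf_{x'\in O'}\big(u(x')+(2/\alpha)|x-x'|\big).$$
The rest of the boundary of a band lies in $\partial O'\times\mathbb R$. Cylinders over Lipschitz graphs are Lipschitz graphs, so the claim about boundaries follows.

*Step 3.* It remains to check $\varepsilon$-convexity. Given $(x_0,t_0)$ and $(x_1,t_1)$ in a band, take a path $x(\lambda)$ supplied by the $\varepsilon'$-convexity of $O'$. Let $\ell(\lambda)=(1-\lambda)t_0+\lambda t_1$. Clamp $\ell$ between $u\circ x+\eta$ and $v\circ x-\eta$, with $\eta>0$ so small that these bounds are ordered and the endpoints lie strictly between them.

The derivative of $\ell-u\circ x$ has oscillation at most $C(n)\varepsilon'|x_1-x_0|$. If the lower clamp is ever active, this derivative takes both signs, so it is bounded by its oscillation. The same holds for $v$. The clamped function thus has derivative within $C(n)\varepsilon'|x_1-x_0|$ of $t_1-t_0$. Choosing $c$ small completes the proof. ∎

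### C.3 Collapsing neighbourhoods

**Lemma C.3.** *For tame $S\subset\mathbb R^n$ and $\delta>0$ there is a tame map $\Phi:\mathbb R^n\to\mathbb R^n$, with a Lipschitz constant depending only on $n$, such that*
$$|\Phi-\mathrm{id}|\le C\delta,\qquad\dim\Phi(B(S,\delta))\le\dim S .$$

*Proof.* We first record a *composition principle*. Suppose the conclusion holds for each of $S^1,\dots,S^p$. Put $\delta_i=(1+C)^{i-1}\delta$, and let $\Phi_i$ be the map for $(S^i,\delta_i)$. Then $\Phi_{i-1}\circ\dots\circ\Phi_1$ moves points by at most $\delta_i-\delta$, so it sends $B(S^i,\delta)$ into $B(S^i,\delta_i)$. The later maps cannot raise dimension. Hence $\Phi_p\circ\dots\circ\Phi_1$ works for all the $S^i$ at once. We use this only with $p$ bounded in terms of $n$.

Now use induction on $n$. If $n=0$, if $S$ is empty, or if $\dim S=n$, take the identity. Otherwise apply Lemma C.2 with $\varepsilon=1/2$. By the composition principle we may assume that $S$ is covered by graphs $w_1,\dots,w_M$ in one direction. We show that Algorithm 1 works.

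Let $S'$ be the projection of $S$, and put $Y=\Phi'(B(S',\delta))$. By induction, $\dim Y\le\dim S$ and $\delta'\le C\delta$. If $(x,t)\in B(S,\delta)$, then $x'=\Phi'(x)\in Y$, and for some $\alpha$,
$$|t-w_\alpha(x')|\le\delta+L(\delta+\delta')=h/2 .$$
So $t\in[a_m(x'),a_m(x')+h]$ for some $m$.

The intervals $[b_i,b_i+h]$ are ordered and have disjoint interiors. Moreover,
$$[a_m,b_m+h]\subset\bigcup_{i\le m}[b_i,b_i+h].$$
This is clear if $b_m=a_m$. Otherwise $b_m=b_{m-1}+h$, and it follows by induction from $a_m\ge a_{m-1}$.

Thus $t\in[b_i(x'),b_i(x')+h]$ for some $i$, and
$$V(x',t)=\big(x',\,b_i(x')-(i-1)h\big).$$
The image of $B(S,\delta)$ therefore lies in $M$ graphs over $Y$, and has dimension at most $\dim S$.

Order statistics and maxima of $L$-Lipschitz functions are $L$-Lipschitz. The last coordinate of $V$ is continuous and agrees at each point with one of the functions $t-ih$ or $b_i(x)-(i-1)h$. It is therefore $\max(1,L)$-Lipschitz, independently of $M$. The displacement of $V$ is at most $Mh\le C\delta$.

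Finally, take a cell decomposition compatible with all comparisons among $t$ and the functions $w_\alpha+(i-\frac12)h$, for $0\le i\le M$. On each cell, the last coordinate of $V$ is $t$ or a single $w_\alpha$, plus a constant. So in the semialgebraic case the complexity of $V$ is polynomial in $M$ and in the complexity of the $w_\alpha$. ∎

### C.4 Completion of the proof

**Parts (a) and (b).** Take the sets $S_0,\dots,S_N$ from Lemma C.1, and choose $\delta=C\kappa$ with $f(E_j)\subset B(S_j,\delta)$ for all $j$. Lemma C.3 and the composition principle give one map $\Phi$ with $|\Phi-\mathrm{id}|\le C\kappa$, such that $X_j=\Phi(B(S_j,\delta))$ has dimension at most $j$ for every $j$. This proves (b).

Take a $C^1$ cell decomposition of $\mathbb R^N$ compatible with the $X_j$. If $k_z^\kappa=j$, then $f$ maps a neighbourhood of $z$ into the open set $B(S_j,\delta)$. So $g$ maps that neighbourhood into $X_j$, which proves (a).

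**Part (c).** The map $g-f$ ranges over a tame family and is bounded by $C\kappa$. Lemma B.1 gives $\int_Q\|Dg-Df\|\le C\kappa$. Also $\|Df-J^\kappa\|\le\kappa$.

**Part (d).** Let $(u,v)$ be either $(f,g)$ or $(g,f)$, and put $\Gamma=\{(\kappa z,u(z)):z\in Q\}$. Apply Lemma B.2 to $\Gamma$. Subdivide each base by applying Lemma C.2 to its boundary. Use a sufficiently small multiple of $\varepsilon$ in both lemmas.

Any two points in one of the resulting graph pieces are joined in $\Gamma$ by a path of length at most $1+\varepsilon$ times their distance. By Arzelà–Ascoli, this also holds for the closures of the pieces. Since $\Gamma$ is tamely homeomorphic to $Q$, its tame subsets of smaller dimension are nowhere dense. The closures therefore cover $\Gamma$. Let $M_\varepsilon$ bound their number.

Lift a path $\gamma$ from $a$ to $b$ to $\Gamma$. At any time before the end, some closed piece contains both the current point and a point visited later. Move to the last time at which the path visits that piece, and repeat. No piece is used twice.

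This gives points $a=z_0,\dots,z_m=b$ in order along $\gamma$, with $m\le M_\varepsilon$, whose consecutive lifts share a piece. Hence
$$d_u(a,b)\le(1+\varepsilon)\sum_i\big(|u(z_{i+1})-u(z_i)|+\kappa\sqrt d\big)
\le(1+\varepsilon)\big(\operatorname{length}(v\circ\gamma)+CM_\varepsilon\kappa\big).$$
Taking the infimum over $\gamma$ proves (d). ∎

## D Proof of Theorem 2.2

Replace $f$ by $f/\kappa$. These maps again form a tame family, so we may take $\kappa=1$. Write $m(z)=m_z(1)$ and $R(z)=R_z(1)$. Let $\Omega\subset(0,1)^d$ be the open set on which $f$ is $C^2$.

Put $F(z)=(z,f(z))$. For each set $P$ of $d$ coordinates of $\mathbb R^{d+N}$, let $F_P$ be the corresponding part of $F$, and let $\Delta_P=\det DF_P$. There are $\nu=\binom{d+N}{d}$ such sets. By Cauchy–Binet,
$$W:=\prod_{i=1}^d(1+\sigma_i^2)^{1/2}=\Big(\sum_P\Delta_P^2\Big)^{1/2},\qquad 
0\le\log W-R\le\tfrac d2\log2. \tag{4}$$
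We bound $mW$ from above and below in probability.

### D.1 Adapted coordinates

Choose numbers $\eta_P\in[0,\frac12]$ so that each set
$$\{\Delta_P^2+\eta_P=\Delta_{P'}^2+\eta_{P'}\},\qquad P\ne P', \tag{5}$$
is null. This is possible because a measurable function has at most countably many level sets of positive measure.

Let $\Omega_P\subset\Omega$ be the open set where $\Delta_P^2+\eta_P$ is the strict maximum. One of the minors equals 1, so on $\Omega_P$ we have $\Delta_P^2\ge\frac12\max_{P'}\Delta_{P'}^2$.

Let $X_1^P,\dots,X_d^P$ be the columns of $(DF_P)^{-1}$. Cramer's rule gives
$$\|DF\,X_i^P\|_\infty\le\sqrt2\quad\text{on }\Omega_P. \tag{6}$$
In particular, the entries of $X_i^P$ obey this bound. The Piola identity $\operatorname{div}(\Delta_PX_i^P)=0$ gives
$$X_i^P\cdot\nabla\log|\Delta_P|=-\operatorname{div}X_i^P. \tag{7}$$
For all but countably many $t>0$, the sets
$$\{z\in\Omega:\Delta_P\ne0,\ |\operatorname{div}X_i^P|=1/t\} \tag{8}$$
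are also null. Fix such a $t$.

Call the closures of the sets (5), (8) and $(0,1)^d\setminus\Omega$ the *exceptional sets*. They are tame and null, and there are at most $3d\nu^2$ of them. Uniform finiteness gives a number $b\ge1$, depending only on the family, that bounds:

1. the number of nondegenerate solutions of $F_P(z)=y$ in $\Omega$;
2. the number of nondegenerate solutions of $(X_i^P)_a=y$ in $\Omega_P$, on any line parallel to an axis;
3. the number of components of the intersection of an exceptional set with any translate of a coordinate subspace, including $\mathbb R^d$.

### D.2 The upper bound

Fix $z'$. On the set $\{z:\|f(z)-f(z')\|_\infty\le1\}$, each $F_P$ takes values in a box of volume at most $2^d$. The area formula bounds the integral of $|\Delta_P|$ over this set by $2^db$. Since $W\le\sum_P|\Delta_P|$, integrating in $z'$ gives
$$\mathbb E\,[m(Z)W(Z)]\le2^d\nu b. \tag{9}$$

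### D.3 The lower bound

**Points with large divergence.** By (6), bound 2 and the one-dimensional area formula,
$$\int_{\Omega_P}|\operatorname{div}X_i^P|\le4db .$$
Hence the set
$$T=\bigcup_{P,i}\{z\in\Omega_P:|\operatorname{div}X_i^P|>1/t\}$$
has volume at most $4d^2\nu bt$.

**Points near exceptional sets.** Let $\Sigma$ be exceptional and $0<s\le1$. The points of $Q$ within sup-distance $s$ of $\Sigma$ have volume at most $72^dbs$. This is the usual counting argument of Vitushkin, which we recall.

Take a grid of mesh $s$ with no vertex in $\Sigma$. In a closed grid cube meeting $\Sigma\cap[-1,2]^d$, choose a face of least dimension that meets $\Sigma$. This face has positive dimension, and its relative boundary misses $\Sigma$. Its relative interior therefore contains a whole component of the intersection of $\Sigma$ with its affine span.

There are at most $2^d(6/s)^{d-1}$ relevant spans, each with at most $b$ components. A face belongs to at most $2^d$ cubes, and the $s$-neighbourhood of a cube has volume $(3s)^d$. Multiplying these bounds proves the claim.

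**All other points.** Assume $t\le1/(2d)$ and put $s=2dt$. Suppose $z\notin T$ has sup-distance greater than $s$ from $\partial Q$ and from every exceptional set. By connectedness, the closed cube $U$ of radius $s$ around $z$ lies in a single $\Omega_P$, and $|\operatorname{div}X_i^P|<1/t$ throughout $U$.

For $y\in[-t,t]^d$, solve
$$\gamma'=\sum_iy_iX_i^P(\gamma),\qquad\gamma(0)=z .$$
By (6), the solution stays in $U$ up to time 1. Put $\psi(y)=\gamma(1)$. The definition of the $X_i^P$, (6) and (7) give, respectively,
$$F_P(\psi(y))=F_P(z)+y,\qquad\|f(\psi(y))-f(z)\|_\infty\le1,\qquad|\Delta_P(\psi(y))|\le e^d|\Delta_P(z)| .$$
Thus $\psi$ is an injective $C^1$ map with absolute Jacobian $1/|\Delta_P\circ\psi|$, and its image is counted by $m(z)$. It follows that
$$m(z)\ge\frac{(2t)^d}{e^d|\Delta_P(z)|}\ge\frac{(t/2)^d}{W(z)} .$$

Let $K=b\,(c(d+N))^{2d}$, with $c$ a large absolute constant. Adding the volumes of the excluded sets gives
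$$\mathbb P(mW<u^d)\le Ku\qquad(u>0). \tag{10}$$
The countably many omitted values follow by monotonicity, and the bound is trivial for $u>1/(4d)$.

By (9), $\mathbb E\log_+(mW)\le\log(1+K)$. Integrating (10) gives $\mathbb E\log_+(1/(mW))\le d(1+\log K)$. Therefore
$$\mathbb E\,|\log(mW)|\le(d+1)(1+\log K). \tag{11}$$
Together with (4), this proves (1).

### D.4 Mutual information

Put $X=f(Z)$ and $Y=X+\xi$. Let $[X]$ be the coordinatewise integer part, and let $p(z)$ be the probability of the unit cell containing $f(z)$. Then $m(z)\ge p(z)$, and $m(z)$ is at most the probability of the block of $3^N$ cells centred on that cell. Hence $\mathbb E[m/p]\le3^N$, and Jensen's inequality gives
$$0\le H([X])-\mathbb E\log(1/m)\le N\log3 .$$

Given $[X]$, each coordinate of $X$ has variance at most $1/4$. The Gaussian maximum-entropy bound gives
$$I(Z;Y)=I(X;Y)\le H([X])+\tfrac N2\log\tfrac54 .$$
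In the other direction, each coordinate of $[X]-[Y]$ is an integer with mean absolute value at most 2, so its entropy is bounded by an absolute constant. Thus
$$I(Z;Y)\ge H([X])-H([X]\mid Y)\ge H([X])-cN .$$
Combining these bounds with (4) and (11) proves (2). Both (1) and (2) hold with
$$A\le c\big(d\log b+d^2\log(d+N)+N\big). \tag{12}$$

### D.5 Smooth networks

We use Khovanskii's bound in the following form (Khovanskii, 1991; Gabrielov & Vorobjov, 2004, Section 3). Let $y_1,\dots,y_n$ be analytic on $\mathbb R^d$. Suppose each $\partial_ay_i$ is a polynomial of degree at most $D$ in $(z,y_1,\dots,y_i)$. Then the zero set of a polynomial of degree at most $D$ in $(z,y_1,\dots,y_n)$ has at most $2^{n^2}(4dD)^{n+d}$ connected components.

For a smooth network, induction over the gates shows that $\partial_ay_i$ has this form, with degree at most $2i$. After clearing denominators and squaring, the equations in (5), (8) and bounds 1–2 have degree $O(nd)$. Systems of equations and restrictions to affine subspaces are handled by sums of squares.

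Omit the sets (8) with $\Delta_P\equiv0$, which are empty. Enlarge each remaining exceptional set to the zero set in $\mathbb R^d$ of its cleared equation. That analytic function is not identically zero, so its zero set is closed and null. Section D.3 uses only these two properties and bound 3.

We obtain $\log b=O((n+d)^2)$. Since $N\le n$, (12) gives $A\le c\,d(n+d)^2$.

### D.6 Piecewise affine decoders

Let $\alpha$ be the index of the piece containing $Z$. Then
$$I(Z;Y)=I(\alpha;Y)+I(Z;Y\mid\alpha),\qquad0\le I(\alpha;Y)\le H(\alpha)\le\log M .$$

Condition on a piece of volume $p>0$, on which $f$ has Jacobian $J$. Put $G=J^\top J$. After translations, $|Z|^2\le d/4$ and $Y=JZ+\xi$. Let $I_p$ be the mutual information under this conditional law.

Put $S=\mathrm{Id}+\operatorname{Cov}Z$. Its trace is at most $5d/4$, so $\det S\le(5/4)^d$. Since $S\succeq\operatorname{Cov}Z$ and $S\succeq\mathrm{Id}$,
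$$I_p\le\tfrac12\log\det(\mathrm{Id}+S^{1/2}GS^{1/2})\le\log W+\tfrac d2\log\tfrac54 .$$

For the lower bound, take $\hat Z=(\mathrm{Id}+G)^{-1}J^\top Y$. The vector
$$(\mathrm{Id}+G)^{1/2}(Z-\hat Z)=(\mathrm{Id}+G)^{-1/2}(Z-J^\top\xi)$$
has second moment at most $5d/4$. Writing $h$ for differential entropy, we get
$$I_p=\log p-h(Z\mid Y)\ge\log p-h(Z-\hat Z)\ge\log p+\log W-\tfrac d2\log\tfrac{5\pi e}{2}.$$
The average of $\log p$ over the pieces is $-H(\alpha)$. Averaging both bounds and using (4) gives (2) with $A=\log M+2d$. ∎
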